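\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\title{\Large\bf Zigzags in the loss landscape of shallow neural networks:\\
a short proof of the classification of critical points\\ for affine target functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheridito, Jentzen, and Rossmannek classified the critical points of the true loss of ReLU networks with one hidden layer and a one-dimensional affine target function. We give a short, self-contained proof of their full theorem. The critical points are read off from the second antiderivative of the error, which has to alternate between two values. Each non-global critical point with a non-constant realization is then shown to maximize the loss within an explicit family of networks, so no Hessian is needed. The same argument gives the classification for leaky ReLU activation with any leak parameter in $(0,1)$, where the original theorem required a small one. We also recover the quadratic case.
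\end{abstract}

\section{Introduction}

Where a gradient-based training algorithm can come to rest is determined by the critical points of the loss function. For linear networks, every local minimum is global (see \cite{BH,Kaw}), whereas ReLU networks can have non-global local minima (see \cite{SS}). There are few nonlinear models for which all critical points and their types are known.

One such model is the network with one hidden layer and scalar input, trained with the $L^2$-loss on an affine target function. Its critical points were classified by Cheridito, Jentzen, and Rossmannek \cite{CJR}, following work on constant targets in \cite{CJRR}. The classification has been applied to gradient flows in \cite{JR} and to gradient descent in \cite{CJR2}, and a counterpart for the cubic activation was obtained in \cite{IMS}. The only proof of the ReLU classification that we know of is the original one. It consists of fourteen lemmas and a reduction to the identity target. These develop the regularity of the loss up to second order, determine the possible breakpoints through recursions and case distinctions, and detect saddle points by computing the determinant of a block of the Hessian whose size depends on the network. The later work \cite{CJR2} relies on the same determinant.

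In this article, we prove the theorem with four elementary lemmas, working directly with a general affine target. There are two main simplifications. First, we express criticality through the second antiderivative $R$ of the error. At every breakpoint, $R$ has to take one of two values, according to the orientation of the neuron, and it is strictly monotone in between. This gives at once the parity, the spacing, and the orientations of the breakpoints, including those of neurons with zero outer weight. Secondly, we move the breakpoints while keeping the error a zigzag of constant amplitude. The loss is then a constant multiple of $(\sum_i 1/h_i)^{-2}$, where the $h_i$ are the lengths of the affine pieces. This expression is largest for equal spacing, which exhibits the saddle points. With weights inserted in the sum, the argument covers leaky ReLU for every leak parameter in $(0,1)$, as conjectured in \cite[Remark 3.6]{CJR}.

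Several ingredients are not new. From \cite{CJR} we take the terminology, the convexity argument against local maxima (Lemma 2.8 there), the pointwise comparison that certifies local minima (Lemma 2.17), and the observation that the error has mean zero on each affine piece and therefore oscillates (Lemmas 2.20 and 2.21). Orthogonality relations of this kind are classical for splines with free knots; see \cite{BCSW}. An identity similar to \eqref{normal} below is used for constant targets in \cite{CJRR}. That pairing with a ReLU amounts to integrating twice is a standard tool (see, e.g., \cite{SESS}), and double zeros of a related residual function are used for a planar model in \cite{ZBGL}. The device of moving at constant loss to a point that is not a local minimum goes back at least to \cite{FA}. We prove everything we use, and no result of these works is assumed.

Section \ref{relu} contains the ReLU classification, Theorem \ref{main}, and its complete proof. Sections \ref{leaky} and \ref{quad} are supplements, which carry the method over to the leaky ReLU and the quadratic activation.

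\section{The classification for ReLU networks}\label{relu}

\subsection{Notation and setting}

Fix $N\in\mathbb{N}$, real numbers $0\le T_0<T_1$, and a target function $g(x)=\alpha x+\beta$ with $\alpha\ne0$. Put $\ell=T_1-T_0$, $m=(T_0+T_1)/2$, and $y_+=\max\{y,0\}$. Functions of $x$ are considered on $[T_0,T_1]$, and $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to $L^2([T_0,T_1])$. A network is a vector $\phi=(w,b,v,c)\in\R^N\times\R^N\times\R^N\times\R$. Its realization, error, and loss are
\begin{equation}
f_\phi(x)=c+\sum_{j=1}^N v_j(w_jx+b_j)_+,\qquad r=f_\phi-g,\qquad \Loss(\phi)=\|r\|^2 .
\end{equation}
Since $g=g(T_0)+\alpha(x-T_0)_+$, the global minima are the networks with zero loss.

\begin{definition}
A network $\phi$ is a critical point if all right-hand partial derivatives of $\Loss$ vanish at $\phi$. A saddle point is a critical point that is not a local extremum, where extrema need not be strict. We call $\phi$ centered if $c=g(m)$.
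\end{definition}

\subsection{Types of hidden neurons}

\begin{definition}
Let $I_j=\{x\in[T_0,T_1]\colon w_jx+b_j\ge0\}$. If $w_j\neq0$, then $t_j=-b_j/w_j$ is the breakpoint of neuron $j$. The neuron is
\begin{itemize}\itemsep=0em
\item inactive if $I_j$ is empty, and semi-inactive if $I_j$ is a single point,
\item semi-active if $w_j=0<b_j$, and degenerate if $w_j=0=b_j$,
\item type-1-active if $w_j\ne0$ and $I_j=[T_0,T_1]$, and type-2-active if $w_j\ne0$ and $T_0<t_j<T_1$.
\end{itemize}
It is active if it is type-1- or type-2-active, and it is flat if $v_j=0$.
\end{definition}

Each neuron has exactly one of the six types in the list.

\subsection{Statement of the classification}

The following is \cite[Theorem 2.4]{CJR}.

\begin{theorem}\label{main}
Every network $\phi$ has the following properties.
\begin{enumerate}[\rm (I)]\itemsep=0em
\item It is not a local maximum of $\Loss$.
\item If it is a critical point or a local extremum, then $\Loss$ is differentiable at $\phi$ and $\nabla\Loss(\phi)=0$.
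\item It is a non-global local minimum if and only if it is centered and each neuron $j$ is inactive, or has $I_j=\{T_0\}$ and $\alpha v_j>0$, or has $I_j=\{T_1\}$ and $\alpha v_j<0$.
\item It is a saddle point if and only if it is centered, it has no type-1-active neurons, its semi-active and degenerate neurons are all flat, and one of the following mutually exclusive conditions holds.
\begin{enumerate}[\rm (a)]\itemsep=0em
\item No neuron is type-2-active, and some neuron $j$ is flat semi-active, or is flat degenerate, or has $I_j=\{T_0\}$ and $\alpha v_j\le0$, or has $I_j=\{T_1\}$ and $\alpha v_j\ge0$.
\item For some even $n\ge2$, the breakpoints of the type-2-active neurons are exactly the points $q_i=T_0+\frac{i\ell}{n+1}$, $1\le i\le n$. For each $i$, the neurons $j$ with breakpoint $q_i$ satisfy $\sign(w_j)=(-1)^{i+1}$, and their products $v_jw_j$ sum to $\frac{2\alpha}{n+1}$.
\end{enumerate}
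\item If it is a non-global local minimum, or a saddle point without type-2-active neurons, then $f_\phi=g(m)$ on $[T_0,T_1]$.
\item If it is a saddle point with a type-2-active neuron, then there is an even $n$ with $2\le n\le N$ such that, for $0\le i\le n$ and $x\in[T_0+\frac{i\ell}{n+1},T_0+\frac{(i+1)\ell}{n+1}]$,
\begin{equation}
f_\phi(x)=g(x)-\frac{(-1)^i\alpha}{n+1}\Big(x-T_0-\frac{(i+\frac12)\ell}{n+1}\Big).
\end{equation}
\end{enumerate}
\end{theorem}

\subsection{The main ingredient: networks with a zigzag error}

We begin with a family of networks that will supply both the critical points and the paths along which the loss decreases. A \emph{partition} $q$ consists of points $T_0=q_0<\dots<q_{n+1}=T_1$, where $n\ge0$. Its $i^{th}$ cell $[q_i,q_{i+1}]$ has length $h_i$ and midpoint $m_i$, and $q$ is \emph{uniform} if all $h_i$ agree. The \emph{zigzag} $z_q$ is the piecewise affine interpolant of the values $z_q(q_i)=(-1)^i$. Thus,
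\begin{equation}\label{zigzag}
z_q(x)=2(-1)^{i+1}\,\frac{x-m_i}{h_i}\quad\text{on }[q_i,q_{i+1}],\qquad\qquad \|z_q\|^2=\frac{\ell}{3}.
\end{equation}

\begin{definition}\label{alt}
Let $q$ be a partition with $n$ even. A network is $q$-alternating if
\begin{enumerate}[\rm (i)]\itemsep=0em
\item it has no type-1-active neurons, and its semi-active and degenerate neurons are all flat,
\item the breakpoints of its type-2-active neurons are exactly $q_1,\dots,q_n$, and $\sign(w_j)=(-1)^{i+1}$ whenever $t_j=q_i$.
\end{enumerate}
\end{definition}

Writing $a_i=\sum_{j\colon t_j=q_i}v_jw_j$, the realization of such a network is
\begin{equation}\label{hinges}
f_\phi(x)=c+\sum_{i\text{ odd}}a_i\max\{x-q_i,0\}+\sum_{i\text{ even}}a_i\min\{x-q_i,0\},
\end{equation}
where $i$ ranges over $\{1,\dots,n\}$.

\begin{lemma}\label{family}
Let $\phi$ be $q$-alternating, let $\eps\in\R$, and put $S_q=\sum_{i=0}^n1/h_i$. Then $r=\eps z_q$ if and only if
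\begin{equation}\label{values}
\eps=\frac{\alpha}{2S_q},\qquad a_i=2\eps\Big(\frac1{h_{i-1}}+\frac1{h_i}\Big)\quad(1\le i\le n),\qquad c=g\Big(\frac1{S_q}\sum_{i=0}^n\frac{m_i}{h_i}\Big).
\end{equation}
In that case, $\Loss(\phi)=\alpha^2\ell/(12S_q^2)$.
\end{lemma}

\begin{proof}
At $q_i$, the slope of $f_\phi$ jumps by $(-1)^{i+1}a_i$ and that of $z_q$ by $2(-1)^{i+1}(1/h_{i-1}+1/h_i)$. So the formulas for the $a_i$ hold if and only if $e=f_\phi-g-\eps z_q$ is affine. Assume that this is so.

If a function $u$ agrees with an affine function $u_i$ on the $i^{th}$ cell for each $i$, put $Pu=\sum_{i=0}^n(-1)^iu_i$. The linear map $P$ fixes affine functions because $n$ is even. It annihilates each maximum and minimum in \eqref{hinges}, because these equal $x-q_i$ on an even number of consecutive cells and vanish on the others. Together with \eqref{zigzag}, this gives
\begin{equation}
e=Pe=c-g(x)+2\eps\sum_{i=0}^n\frac{x-m_i}{h_i}.
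\end{equation}
This function vanishes identically if and only if $\eps$ and $c$ are as in \eqref{values}. The loss is then $\eps^2\ell/3$.
\end{proof}

For uniform $q$, we have $S_q=(n+1)^2/\ell$ and the $m_i$ have average $m$, so \eqref{values} becomes
\begin{equation}\label{uniform}
\eps=\frac{\alpha\ell}{2(n+1)^2},\qquad a_i=\frac{2\alpha}{n+1},\qquad c=g(m).
\end{equation}

\subsection{Differentiability and first-order conditions}

Given a network $\phi$ with error $r$, define $H(\lambda,\mu)=\ip{r}{(\lambda x+\mu)_+}$ for $(\lambda,\mu)\in\R^2$. This function is Lipschitz continuous and positively homogeneous. If neuron $j$ is non-degenerate, then $w_jx+b_j$ has at most one zero. By dominated convergence, $H$ is then differentiable at $(w_j,b_j)$ with
\begin{equation}\label{gradH}
\nabla H(w_j,b_j)=\Big(\int_{I_j}xr(x)\,dx,\ \int_{I_j}r(x)\,dx\Big).
\end{equation}
Consider the conditions
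\begin{equation}\label{first}
\begin{gathered}
\ip r1=0,\qquad H(w_j,b_j)=0\ \text{ for all }j,\\
\text{every non-flat neuron $j$ is non-degenerate and has }\nabla H(w_j,b_j)=0.
\end{gathered}
\end{equation}

\begin{lemma}\label{diff}
If $\Loss(\phi)=0$ or \eqref{first} holds, then $\Loss$ is differentiable at $\phi$ with zero gradient. Conversely, a critical point or local minimum with positive loss satisfies \eqref{first} and $\ip rx\ne0$.
\end{lemma}

\begin{proof}
For $\psi=(w',b',v',c')$ near $\phi$, we have $\|f_\psi-f_\phi\|=O(|\psi-\phi|)$. Expanding the square gives
\begin{equation}\label{expand}
\Loss(\psi)=\Loss(\phi)+2\ip{r}{f_\psi-f_\phi}+O(|\psi-\phi|^2),\qquad
\ip r{f_\psi}=c'\ip r1+\sum_{j=1}^Nv_j'H(w_j',b_j').
\end{equation}
This settles the case $r=0$. Under \eqref{first}, the $j^{th}$ summand is $O(|\psi-\phi|^2)$ if neuron $j$ is flat and $o(|\psi-\phi|)$ otherwise. The first claim follows.

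Now let $\phi$ be a critical point or local minimum with positive loss. The loss is a polynomial in $(v,c)$, and its derivatives in these variables give $\ip r1=0$ and $H(w_j,b_j)=0$. Hence $\ip r{f_\phi}=0$ and
\begin{equation}\label{normal}
0<\Loss(\phi)=\ip r{f_\phi-g}=-\alpha\ip rx .
\end{equation}
Suppose neuron $j$ is non-flat and degenerate. By \eqref{expand}, the one-sided derivative of $\Loss$ in the direction $(\lambda,\mu)$ of the $(w_j,b_j)$-plane is $2v_jH(\lambda,\mu)$. As $x$ and $T_1-x$ are non-negative on $[T_0,T_1]$, we have $H(1,0)=\ip rx=-H(-1,T_1)$. So the right-hand derivative in $w_j$ is non-zero, and the loss decreases in one of these two directions. Then $\phi$ is neither critical nor a local minimum, a contradiction. Thus, every non-flat neuron $j$ is non-degenerate. The gradient of $\Loss$ in $(w_j,b_j)$ then exists, equals $2v_j\nabla H(w_j,b_j)$, and must vanish.
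\end{proof}

\subsection{Locating the critical points}

The next lemma finds all critical points other than the global minima. Constant realizations are included as the case $n=0$.

\begin{lemma}\label{crit}
A network is a critical point with positive loss if and only if it is centered and $q$-alternating for a uniform partition $q$ with even $n\geq0$, and $a_i=2\alpha/(n+1)$ for $1\le i\le n$.
\end{lemma}

\begin{proof}
Let $R(t)=\ip r{(t-x)_+}$, so that $R(T_0)=0$ and $R'(t)=\int_{T_0}^tr(x)\,dx$ for $t\in[T_0,T_1]$. We make two observations.

First, suppose $\ip r1=0$ and neuron $j$ is type-2-active. Since $(x-t)_+$ and $(t-x)_+-(T_1-x)$ differ by a constant, $H(w_j,b_j)/|w_j|$ equals $R(t_j)-R(T_1)$ if $w_j>0$. It equals $R(t_j)-R(T_0)$ if $w_j<0$. Moreover, $\int_{I_j}r=\pm R'(t_j)$ and $H(w_j,b_j)=w_j\int_{I_j}xr+b_j\int_{I_j}r$. In view of \eqref{gradH}, what \eqref{first} requires of this neuron is precisely
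\begin{equation}\label{levels}
R(t_j)=\begin{cases}R(T_0)&\text{if }w_j<0,\\ R(T_1)&\text{if }w_j>0,\end{cases}
\qquad\text{and}\qquad R'(t_j)=0\ \text{ if }v_j\ne0 .
\end{equation}
Secondly, if $r=\eps z_q$ for any partition $q$, then integrating \eqref{zigzag} gives, for $t\in[q_i,q_{i+1}]$,
\begin{equation}\label{steps}
R'(t)=(-1)^i\eps\,\frac{(t-q_i)(q_{i+1}-t)}{h_i},\qquad R(q_{i+1})-R(q_i)=(-1)^i\,\frac{\eps h_i^2}{6}.
\end{equation}

Let $\phi$ be critical with positive loss. By Lemma \ref{diff}, \eqref{first} holds and $\ip rx\neq0$. A type-1-active neuron would have $H(w_j,b_j)=w_j\ip rx\ne0$, and a semi-active neuron has $\nabla H(w_j,b_j)=(\ip rx,0)\ne0$. So \eqref{first} implies Definition \ref{alt}.(i).

Let $q$ be the partition formed by the breakpoints of the \emph{non-flat} type-2-active neurons. Then $R'$ vanishes at $q_0,\dots,q_{n+1}$. On each cell, $r$ is therefore affine with mean zero, which means $r(q_{i+1})=-r(q_i)$. Hence $r=\eps z_q$ for some $\eps\ne0$, and $R$ is strictly monotone on each cell by \eqref{steps}. By \eqref{levels}, every $R(q_i)$ lies in $\{R(T_0),R(T_1)\}$. It follows that these two values are distinct, that $R$ takes them only at the points $q_i$, and that
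\begin{equation}\label{alternate}
R(q_i)=R(T_0)\ \text{ for even }i,\qquad R(q_i)=R(T_1)\ \text{ for odd }i .
\end{equation}
Since $q_{n+1}=T_1$, the number $n$ is even. The increments in \eqref{steps} all have the same absolute value, so $q$ is uniform. By \eqref{levels}, each type-2-active neuron, flat or not, has its breakpoint at some $q_i$ and satisfies $\sign(w_j)=(-1)^{i+1}$. Thus $\phi$ is $q$-alternating, and Lemma \ref{family} yields \eqref{uniform}.

Conversely, let $\phi$ have the stated form. By Lemma \ref{family} and \eqref{uniform}, $r=\eps z_q$ with $\eps\ne0$. Then \eqref{steps} gives $\ip r1=0$, $R'(q_i)=0$, and \eqref{alternate}, so the type-2-active neurons satisfy \eqref{levels}. Every other neuron has $\#I_j\le1$ or $w_j=v_j=0$, and so it meets \eqref{first} as well. By Lemma \ref{diff}, $\phi$ is critical.
\end{proof}

\subsection{Critical points with constant realization}

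Call a neuron \emph{trapped} if it satisfies one of the three conditions in Theorem \ref{main}.(III).

\begin{lemma}\label{const}
A critical point as in Lemma \ref{crit} with $n=0$ is a local minimum if and only if all its neurons are trapped.
\end{lemma}

\begin{proof}
Here $r=c-g=\alpha(m-x)$, so a semi-inactive neuron is trapped exactly if $v_jr>0$ at the point of $I_j$.

Suppose all neurons are trapped, and let $\psi=(w',b',v',c')$ be close to $\phi$. Inactive neurons stay inactive. The output of any other neuron $j$ of $\psi$ vanishes outside a small neighborhood of $I_j$, on which $v_j'(c'-g)>0$ by continuity. Hence $(f_\psi-c')(c'-g)\ge0$ everywhere, and $\Loss(\psi)\ge\|c'-g\|^2\ge\|g(m)-g\|^2=\Loss(\phi)$.

Suppose neuron $j$ is not trapped, so that $I_j\neq\emptyset$. If it is flat, then an arbitrarily small change of $(w_j,b_j)$ makes it active and preserves the realization. By Lemma \ref{crit}, critical points with constant realization have no active neurons. So the new network is not critical and, by Lemma \ref{diff}, not a local minimum. As such networks have the same loss as $\phi$ and come arbitrarily close to it, $\phi$ is not a local minimum either.

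If the neuron is not flat, then it is semi-inactive with $v_jr<0$ on $I_j$. Raising $b_j$ by a small $\eta>0$ adds $u=v_j(w_jx+b_j+\eta)_+$ to the error. We have $|u|\le|v_j|\eta$, and $u\neq0$ exactly on an interval of length $\eta/|w_j|$ containing $I_j$. There $ur<0$ and $|u|<|r|$, so the loss decreases.
\end{proof}

\subsection{Critical points with non-constant realization}

\begin{lemma}\label{saddle}
A critical point as in Lemma \ref{crit} with $n\ge2$ is not a local minimum.
\end{lemma}

\begin{proof}
Let $q'$ be a non-uniform partition with the same $n$. For each $i\in\{1,\dots,n\}$, move all neurons with breakpoint $q_i$ to $q_i'$ by setting $b_j=-w_jq_i'$. Then adjust $c$, and one outer weight $v_j$ at each breakpoint, so that \eqref{values} holds for $q'$. The resulting network $\phi'$ is $q'$-alternating. It tends to $\phi$ as $q'\to q$, because the values in \eqref{values} depend continuously on the partition. The inequality between the arithmetic and the harmonic mean gives $S_{q'}>(n+1)^2/\ell=S_q$. By Lemma \ref{family},
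\[
\Loss(\phi')=\frac{\alpha^2\ell}{12S_{q'}^2}<\frac{\alpha^2\ell}{12S_q^2}=\Loss(\phi).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
The loss is strictly convex in $c$, which gives (I). Item (II) follows from (I) and Lemma \ref{diff}. Consequently, the non-global local minima and the saddle points together make up the critical points with positive loss, which are listed in Lemma \ref{crit}. By Lemmas \ref{const} and \ref{saddle}, the local minima in this list are the centered networks whose neurons are all trapped. This is (III). The remaining networks in the list either have $n=0$ and a neuron that is not trapped, which is (IV.a), or have $n\ge2$, which is (IV.b). Finally, $r=\eps z_q$ together with \eqref{zigzag} and \eqref{uniform} gives (V) and (VI), where $n\le N$ because each of $q_1,\dots,q_n$ is the breakpoint of a neuron.
\end{proof}

\section{Extension to leaky ReLU}\label{leaky}

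Fix $\gamma\in(0,1)$ and replace $y_+$ by $\max\{y,\gamma y\}=\gamma y+(1-\gamma)y_+$ in the definitions of $f_\phi$, $r$, $\Loss$, and $H$. The types of neurons and the sums $a_i$ are defined as before. Given $n\ge1$ and $\sigma\in\{-1,1\}$, put $s_i=\sigma(-1)^{i+1}$ and
\begin{equation}
y_0=0,\qquad y_i=\begin{cases}1&\text{if }s_i=1,\\-\gamma&\text{if }s_i=-1\end{cases}\quad(1\le i\le n),\qquad y_{n+1}=1-\gamma .
\end{equation}
Then $y_{i+1}-y_i=\sigma(-1)^id_i$, where $d_0=\gamma^{(1-\sigma)/2}$, $d_n=\gamma^{(1-\sigma(-1)^n)/2}$, and $d_i=1+\gamma$ for $0<i<n$. Let $\delta=\sum_{i=0}^n\sqrt{d_i}$. We say that a network has \emph{shape} $(q,\sigma)$ if its neurons with $w_j=0$ are flat, the breakpoints of the others are exactly $q_1,\dots,q_n$, and $\sign(w_j)=s_i$ whenever $t_j=q_i$. For sufficiently small $\gamma$, the next result is \cite[Theorem 3.5]{CJR}.

\begin{theorem}
For every $\gamma\in(0,1)$, the loss has no local maxima and no non-global local minima, and it is differentiable with zero gradient at all critical points and local extrema. A network is a saddle point if and only if it is centered and either
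\begin{enumerate}[\rm (a)]\itemsep=0em
\item $w=v=0$, in which case $f_\phi=g(m)$, or
\item for some $1\le n\le N$ and $\sigma\in\{-1,1\}$, it has shape $(q,\sigma)$ with $h_i=\ell\sqrt{d_i}/\delta$ and $a_i=\frac\alpha\delta(d_{i-1}^{-1/2}+d_i^{-1/2})$, in which case $f_\phi=g+\frac{\sigma(1-\gamma)\alpha\ell}{2\delta^2}z_q$.
\end{enumerate}
\end{theorem}

\begin{proof}
As before, the minimal loss is zero and $\Loss$ is strictly convex in $c$. The proof of Lemma \ref{diff} only uses that the activation is Lipschitz, positively homogeneous, differentiable away from $0$, and the identity on $[0,\infty)$. So that lemma remains valid. It remains to find the critical points with positive loss and to show that none is a local minimum.

\emph{First-order conditions.} Suppose $\ip r1=0$ and $\kappa=-\ip rx\ne0$. With $R(t)=\ip r{(t-x)_+}$ for $t\in\R$, the $C^1$-function $Y=(1-\gamma)R/\kappa$ equals $0$ for $t\le T_0$ and $1-\gamma$ for $t\ge T_1$. We have
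\begin{equation}
H(\lambda,-\lambda t)=\kappa|\lambda|\cdot\begin{cases}Y(t)-1&\text{if }\lambda>0,\\ Y(t)+\gamma&\text{if }\lambda<0.\end{cases}
\end{equation}
Also, $H(0,\mu)=0$, and $\partial_\lambda H(0,\mu)\in\{-\kappa,-\gamma\kappa\}$ for $\mu\neq0$. Hence \eqref{first} says that the neurons with $w_j=0$ are flat and that the others satisfy
\begin{equation}\label{leakylevels}
Y(t_j)=1\ \text{ if }w_j>0,\qquad Y(t_j)=-\gamma\ \text{ if }w_j<0,\qquad Y'(t_j)=0\ \text{ if }v_j\ne0 .
\end{equation}
In particular, all breakpoints then lie in $(T_0,T_1)$.

Let $\phi$ be critical with positive loss, and form $q$ from the breakpoints of its non-flat neurons. As in Lemma \ref{crit}, $r=\eps z_q$ with $\eps\ne0$, and $Y$ is strictly monotone on each cell. So $Y$ takes the values $1$ and $-\gamma$ only at $q_1,\dots,q_n$, and it does so alternately. If $n=0$, this forces $w=v=0$ and $c=g(m)$. Conversely, such networks satisfy \eqref{first}. They are not local minima, since a small change of $w_1$ preserves the loss and destroys criticality.

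If $n\ge1$, then, for some $\sigma$, the network has shape $(q,\sigma)$ and $Y(q_i)=y_i$. By \eqref{steps}, $h_i^2$ is proportional to $d_i$, that is, $h_i=\ell\sqrt{d_i}/\delta$. Conversely, suppose a network has this shape and these $h_i$, and $r=\eps z_q$ with $\eps\ne0$. Then \eqref{steps} gives $\ip r1=0$, $R'(q_i)=0$, and $R(q_i)=Ky_i$ for a constant $K\ne0$. Hence $\kappa=R(T_1)=(1-\gamma)K$ and \eqref{leakylevels} holds, so the network is critical.

\emph{Networks with a zigzag error.} Let $\phi$ have shape $(q,\sigma)$ for an arbitrary partition $q$ with $n\geq1$. The slope of $f_\phi$ jumps by $s_i(1-\gamma)a_i$ at $q_i$. We repeat the proof of Lemma \ref{family} with $Pu=(1-\gamma)^{-1}\sum_{i=0}^n(y_{i+1}-y_i)u_i$. This map fixes affine functions. It annihilates the output of a neuron with breakpoint $q_i$, because $\gamma y_i+(1-\gamma-y_i)=0$ if $s_i=1$ and $y_i+\gamma(1-\gamma-y_i)=0$ if $s_i=-1$. Moreover, $Pz_q=-2\sigma(1-\gamma)^{-1}\sum_{i=0}^nd_i(x-m_i)/h_i$. With $S=\sum_{i=0}^nd_i/h_i$, it follows that $r=\eps z_q$ if and only if
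\begin{equation}\label{leakyvalues}
\eps=\frac{\sigma(1-\gamma)\alpha}{2S},\qquad a_i=\frac\alpha S\Big(\frac1{h_{i-1}}+\frac1{h_i}\Big),\qquad c=g\Big(\frac1S\sum_{i=0}^n\frac{d_im_i}{h_i}\Big).
\end{equation}
For $h_i=\ell\sqrt{d_i}/\delta$, we have $S=\delta^2/\ell$ and $c=g(\sum_ih_im_i/\ell)=g(m)$. So the critical points with $n\geq1$ are exactly the centered networks in (b). For every other partition with the same $n$, the Cauchy--Schwarz inequality gives $S>\delta^2/\ell$. Moving the breakpoints as in Lemma \ref{saddle}, while maintaining \eqref{leakyvalues}, therefore lowers the loss $\eps^2\ell/3$.
\end{proof}

\section{The classification for quadratic networks}\label{quad}

Finally, replace $y_+$ by $y^2$ in the definitions of $f_\phi$, $r$, $\Loss$, and $H$, and allow arbitrary $T_0<T_1$. The following is \cite[Theorem 4.1]{CJR}.

\begin{theorem}
The loss has no local maxima and no non-global local minima. A network is a global minimum if and only if $N\ge2$ and its loss is zero. It is a saddle point if and only if it is centered and each neuron satisfies $w_j=v_jb_j=0$ or $w_j\ne0=v_j=w_jm+b_j$. All saddle points have the realization $g(m)$.
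\end{theorem}

\begin{proof}
The loss is a polynomial and is strictly convex in $c$. By \eqref{expand}, $\phi$ is critical if and only if $\ip r1=0$ and, for all $j$, $H(w_j,b_j)=0$ and $v_j\nabla H(w_j,b_j)=0$. Let $\phi$ be critical with positive loss. Then $\ip rx\ne0$ as in \eqref{normal}, so $\nabla H(\lambda,\mu)=2(\lambda\ip r{x^2}+\mu\ip rx,\,\lambda\ip rx)$ vanishes only at the origin. Hence all non-flat neurons are degenerate and $f_\phi=c=g(m)$. For this realization,
\begin{equation}
H(\lambda,\mu)=-\tfrac16\alpha\ell^3\lambda(\lambda m+\mu).
\end{equation}
It follows that the critical points with positive loss are exactly the networks claimed to be saddle points.

None of them is a local minimum. If $v_1=0$, an arbitrarily small change of $(w_1,b_1)$ preserves the loss and makes $H(w_1,b_1)\ne0$, which destroys criticality. If $v_1\ne0$, moving $(w_1,b_1)$ from $0$ to $\eta(\lambda,\mu)$ changes the loss by $2v_1\eta^2H(\lambda,\mu)+O(\eta^4)$, and $H$ takes both signs. Thus every local minimum has zero loss. This requires $N\ge2$, since a single neuron realizes a constant or a polynomial of degree two.
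\end{proof}

\end{document}
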